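# Sharp detection of nonnegative Darcy perturbations at Morse critical points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much conductivity can be added to a Darcy medium, with none removed, before the potential reveals it. The perturbations are nonnegative, bounded in $H^s$ and supported in a fixed compact set. The critical points of the smooth reference potential in this set are assumed interior and nondegenerate. Let $d$ be the dimension, and let $D$ be the minimum over these points of the larger of the Morse index and coindex. For $D\le3$, the minimax detectable mass at noise level $N^{-1/2}$ has order $N^{-(2s+d)/(4s+8)}$ if $d\le3$, $(\log N)^{3/2}/\sqrt N$ if $d=4$, and $(\log N)/\sqrt N$ if $d\ge5$. Under Smale's transversality condition, the order is $\sqrt{\log N/N}$ for $D=4$ and parametric for $D\ge5$. These orders are sharp in the linearized experiment for every $s\ge0$, and in the nonlinear experiment for $s>d/2+1$ and small Sobolev radius. They also give the sharp modulus of stability from $L^2$ potentials to $L^1$ conductivities at the reference. No normal form or restriction on the sizes of the Hessian eigenvalues is needed. An example with positive source shows that transversality cannot be dropped.

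## 1 Setting and results

When a conductivity perturbation has one sign, the adjoint transport equation can be replaced by an inequality. Any test potential that increases along the gradient flow sees the perturbation. We compute the cost of this inequality. For one nondegenerate critical point, and for several under transversality, the geometry enters the rate only through the dimension and the Morse indices.

The question comes from Schubr [1]. At an exact saddle $\nabla u_0=(\lambda x,-\lambda y)$ on $\mathbb R^m\times\mathbb R^n$ with $n<m<4$, that paper hides a net mass of order $N^{-(2s+m)/(4s+8)}$ along trajectories passing the saddle. Its alternatives carry zero total flux, so they raise the conductivity on some trajectories and lower it on others. We determine what can be hidden when this cancellation is forbidden.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a smooth bounded domain, and write $L_f=\operatorname{div}(f\nabla)$ with Dirichlet boundary condition. Fix $f_0,u_0\in C^\infty(\overline\Omega)$ with $f_0>0$ and $u_0|_{\partial\Omega}=0$. Put $L=L_{f_0}$, $g=Lu_0$ and $b=\nabla u_0$. Let $K\subset\Omega$ be compact with nonempty interior. We assume throughout that every critical point of $u_0$ in $K$ is nondegenerate and lies in $\operatorname{int}K$. These points form a finite set $\mathcal C$. If the Hessian at $p$ has $m_p$ positive and $n_p$ negative eigenvalues, set

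$$D=\min_{p\in\mathcal C}\max(m_p,n_p),$$

with $D=\infty$ when $\mathcal C$ is empty. The *Smale condition* requires the unstable manifold of $p$ and the stable manifold of $q$, for the flow of $b$ in $\Omega$, to be transverse for all distinct $p,q\in\mathcal C$. It is vacuous when $K$ contains only one critical point.

The parameter class is

$$\mathcal H_+=\{h\ge0:\ \operatorname{supp}h\subset K,\ \|h\|_{H^s(\mathbb R^d)}\le\eta\}.$$

We observe $v_h$ in Gaussian white noise of level $N^{-1/2}$ on $\Omega$. In the *linearized experiment*, $v_h=Ah=-L^{-1}\operatorname{div}(hb)$, and $s\ge0$, $\eta>0$ are arbitrary. In the *nonlinear experiment*, $v_h=L_{f_0+h}^{-1}g-u_0$, and we always assume that $s>d/2+1$ and that $\eta>0$ is sufficiently small.

Fix $\alpha\in(0,1)$. Let $\rho_N$ be the infimum of the $\rho>0$ for which some test of $h=0$ against $\{h\in\mathcal H_+:\int h\ge\rho\}$ has sum of worst-case error probabilities at most $\alpha$. Its deterministic counterpart is

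$$\omega(\delta)=\sup\{\|h\|_1:\ h\in\mathcal H_+,\ \|v_h\|_2\le\delta\}.$$

Write $\ell=\log(1/\delta)$. Constants may depend on all fixed data, but not on $\delta$ or $N$.

**Theorem 1.** *Suppose that $D\le3$ or that the Smale condition holds. In both experiments, $\omega(\delta)\asymp a(\delta)$ as $\delta\downarrow0$ and $\rho_N\asymp a(N^{-1/2})$ as $N\to\infty$, where*

$$a(\delta)=\begin{cases}\delta^{(2s+d)/(2s+4)},&D\le3,\ d\le3,\\ \delta\,\ell^{3/2},&D\le3,\ d=4,\\ \delta\,\ell,&D\le3,\ d\ge5,\\ \delta\,\ell^{1/2},&D=4,\\ \delta,&D\ge5.\end{cases}$$

An $L^2$ *representer* of a weight $\psi$ is a function $\Psi\in L^2(\Omega)$ with $\int h\psi=\langle Ah,\Psi\rangle$ for all $h\in L^2$ supported in $K$, of either sign.

**Theorem 2.** *(a) Under the Smale condition, some $\psi\in L^\infty(K)$ with $\psi\ge1$ has an $L^2$ representer if and only if $D\ge5$.*

*(b) Let $p\in\mathcal C$ and let $\psi$ be Lipschitz with $\psi(p)\ne0$. If $\max(m_p,n_p)\le4$, then $\psi$ has no $L^2$ representer. If $\max(m_p,n_p)\le3$, then in both experiments the minimax mean absolute error for $\int h\psi$ over $\mathcal H_+$ is at least $N^{-1/2+c}$, for some $c>0$ and all large $N$.*

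At the saddle of [1] with $(m,n)=(3,2)$, for instance, the sign constraint lowers the hidden mass from $N^{-(2s+3)/(4s+8)}$ to $(\log N)/\sqrt N$. By Theorem 2(b), estimating the mass of a nonnegative perturbation there remains polynomially harder than detecting it. Part (b) also extends the necessity half of [1, Theorem 1] from exact two-block saddles to all nondegenerate critical points. Since $D\ge d/2$, the Smale condition gives the Lipschitz estimate $\|h\|_1\le C\|v_h\|_2$ on $\mathcal H_+$ whenever $d\ge9$. Without that condition, Section 6 gives for every $d\ge5$ two saddles with $D=d-1$ and $\omega(\delta)\asymp\delta\ell$.

Nickl and Paternain [2] identified the transport obstruction to root-$N$ inference. Liu, Chang and Hu [3] found the rates for signed perturbations at a single minimum and left saddles and several critical points as open problems. We treat these geometries for one-signed detection. The lower bound in the first line of Theorem 1 uses the bump of [3, Theorem 3.3(a)], and the use of complete transits comes from [1]. Sign conditions are classical in size estimates for inclusions [4], where an energy identity controls $\int h|b|^2$. Hölder bounds for $\|h\|_1$ follow from such weighted integrals by interpolation, as in [5]. In our notation this amounts to using the single test potential $u_0$. The optimality of linear tests for convex Gaussian hypotheses is also well known; see [6].

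## 2 Linear tests and local coordinates

Let $\mathcal W=H^2(\Omega)\cap H^1_0(\Omega)$. Integration by parts and Dirichlet regularity give

$$\langle Ah,Lw\rangle=\int h\,b\cdot\nabla w\quad(w\in\mathcal W),\qquad \|Ah\|_2\asymp\sup_{w\in\mathcal W,\ \|w\|_{H^2}\le1}\int h\,b\cdot\nabla w.\tag{1}$$

In the nonlinear experiment write $f=f_0+h$ and $v=v_h$, so that $L_fv=-\operatorname{div}(hb)$. Since $\|h\|_{C^1}\le C\eta$ is small, $L_f:\mathcal W\to L^2$ is an isomorphism with uniform bounds. Duality as in [1, 3], the energy estimate and $H^2$ regularity give, respectively,

$$\|v\|_2\le C\|Ah\|_2,\qquad\|\nabla v\|_2\le C\|h\|_2,\qquad\|v\|_{H^2}\le C\|h\|_{H^1}.\tag{2}$$

We also have the exact identity

$$\langle v,Lw\rangle=\int h\,b\cdot\nabla w+\int h\,\nabla v\cdot\nabla w.\tag{3}$$

Whenever $\rho_N$ appears below, $\delta=N^{-1/2}$. All upper bounds use the following principle.

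**(U)** *Suppose that for every small $\delta$ there are $a>0$ and $w\in\mathcal W$ with*

$$\|w\|_\infty\le C\ell,\qquad\delta\|w\|_{H^2}\le Ca,\qquad\int h\le\int h\,b\cdot\nabla w+Ca\quad(h\in\mathcal H_+).$$

*Then $\omega(\delta)$ and $\rho_N$ are $O(a)$ in both experiments.*

Put $M=\int h$. In the linearized experiment, the pairing of the observation with $Lw$ has mean at least $M-Ca$ and standard deviation $O(a)$. It is centered when $h=0$. This gives both claims.

In the nonlinear experiment, suppose first that $0<M\le1$. Use $|\widehat h|\le CM$ below the frequency $M^{-1/(s+d/2)}$ and the $H^s$ bound above it. This gives $\|h\|_{H^j}\le CM^{(s-j)/(s+d/2)}$ for $j=0,1$. By (2), the last term of (3) is at most, in absolute value,

$$\|w\|_\infty\|\operatorname{div}(h\nabla v)\|_1\le C\ell\,\|h\|_2\|h\|_{H^1}\le C\ell M^{1+\kappa},\qquad\kappa=\frac{s-1-d/2}{s+d/2}>0.$$

Hence $\langle v,Lw\rangle\ge M/2-Ca$ whenever $M\le\ell^{-2/\kappa}$ and $\delta$ is small.

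For larger $M$, use (3) with $u_0$ in place of $w$. The identity $\int f|\nabla v|^2=-\int hb\cdot\nabla v$ implies $|\int hb\cdot\nabla v|\le\int h^2|b|^2/f$. Therefore

$$\langle v,g\rangle\ge\int\frac{f_0}{f}\,h|b|^2\ge cM^{1+2/d}.$$

The last step holds because $h$ is bounded, so at least half its mass lies at distance at least $cM^{1/d}$ from $\mathcal C$. For $M>\ell^{-2/\kappa}$ the right side is much larger than $\delta$. The two cases bound $\omega(\delta)$. To bound $\rho_N$, reject when the pairing with $Lw$ exceeds a large multiple of $a$, or the pairing with $g$ exceeds a large multiple of $\delta$. This proves (U).

For lower bounds, let $h\in\mathcal H_+$ have $\|Ah\|_2$ at most a sufficiently small multiple of $\delta$. By (2) and the two-point Gaussian bound, $\omega(\delta)$ and $\rho_N$ are then at least $\int h$ in both experiments. We mostly use this in the following form.

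**(L)** *Suppose that for every large $T$ there is a smooth $H\ge0$, supported in $K$, with $\|H\|_{H^s}\le e^{CT}$, $\|AH\|_2\le C$ and $\int H\ge cT^\beta$. Then $\omega(\delta)$ and $\rho_N$ are at least a positive multiple of $\delta\ell^\beta$.*

Indeed, take $T=\ell/C$ and $h=\gamma\delta H$ with $\gamma>0$ small.

We next fix the flow and the charts. Choose a compact neighborhood $K'\subset\Omega$ of $K$ containing no further critical points. Multiply $b$ by a cutoff in $C_c^\infty(\Omega)$ equal to one near $K'$, and let $\phi_t$ be the resulting complete flow. Its derivatives of order $k\ge1$ are $O(e^{C_k|t|})$.

By the smooth stable manifold theorem, each $p\in\mathcal C$ has coordinates $(x,y)\in\mathbb R^{m_p}\times\mathbb R^{n_p}$, tangent to orthonormal eigencoordinates, in which the local unstable and stable manifolds are $\{y=0\}$ and $\{x=0\}$. The flow has the form $\dot x=X$, $\dot y=Y$ with $X(0,y)=0$ and $Y(x,0)=0$. The matrices $\partial_xX(0)$ and $-\partial_yY(0)$ are positive definite, while $\partial_yX=O(|x|)$ and $\partial_xY=O(|y|)$. Thus, on small disjoint boxes $\{|x|,|y|\le r_0\}\subset\operatorname{int}K$,

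$$c_0|x|\le\frac{d|x|}{dt}\le C_0|x|,\qquad c_0|y|\le-\frac{d|y|}{dt}\le C_0|y|.\tag{4}$$

The difference $(\xi,\zeta)$ of two trajectories in a box, or a tangent vector transported by the flow, satisfies

$$\frac{d|\xi|}{dt}\ge c_0|\xi|-C_0|x||\zeta|,\qquad\frac{d|\zeta|}{dt}\le-c_0|\zeta|+C_0|y||\xi|\tag{5}$$

wherever the differentiated norm is nonzero. We take $r_0<1/2$ and $C_0r_0\le c_0/2$. Then the cone $|\zeta|\le|\xi|$ is forward invariant, and $|\xi|$ increases in it.

These charts change $H^2$ norms by bounded factors, and we transform densities by their Jacobians. In a chart, $b\cdot\nabla$ denotes differentiation along the flow, and $r^2=|x|^2+|y|^2$.

## 3 An upper bound by a logarithmic Lyapunov function

This section does not use the Smale condition. Suppose $\mathcal C$ is nonempty. For small $\epsilon>0$ define, in the box of $p$,

$$w_p=(|x|^2-|y|^2)\,G(r^2),\qquad G(t)=\frac{\log(1+t/\epsilon^2)}{t}.$$

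This function is smooth. We have $G'\le0$ and $G+tG'=(\epsilon^2+t)^{-1}$. By (4), the quantities $I_+=b\cdot\nabla|x|^2$ and $I_-=-b\cdot\nabla|y|^2$ are nonnegative, with sum at least $2c_0r^2$. Hence

$$b\cdot\nabla w_p=(I_++I_-)G+(I_+-I_-)(|x|^2-|y|^2)G'\ge(I_++I_-)(G+r^2G')\ge\frac{2c_0r^2}{\epsilon^2+r^2}.$$

Scaling gives $|\nabla^jw_p|\le C(\epsilon+r)^{-j}\log(2+r/\epsilon)$ for $0\le j\le2$.

Let $\chi_p\ge0$ be a cutoff supported in the box and equal to one near $p$. Put

$$w=\sum_{p\in\mathcal C}\chi_pw_p+C_1\log(1/\epsilon)\,u_0\in\mathcal W.$$

The terms $w_p\,b\cdot\nabla\chi_p$ are $O(\log(1/\epsilon))$ and are supported where $b\cdot\nabla u_0=|b|^2$ is bounded below. For large fixed $C_1$ we therefore have

$$b\cdot\nabla w\ge c\min\{1,\ \epsilon^{-2}\operatorname{dist}(\cdot,\mathcal C)^2\}\quad\text{on }K.\tag{6}$$

Also $\|w\|_\infty\le C\log(1/\epsilon)$. The squared $H^2$ norm of each local term is bounded by a multiple of $\int_0^1(\epsilon+r)^{-4}\log^2(2+r/\epsilon)\,r^{d-1}dr$, so

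$$\|w\|_{H^2}\le C\begin{cases}\epsilon^{d/2-2},&d\le3,\\ \log^{3/2}(1/\epsilon),&d=4,\\ \log(1/\epsilon),&d\ge5.\end{cases}\tag{7}$$

For $d\ge4$ take $\epsilon=\delta$. The mass of $h$ within distance $\epsilon$ of $\mathcal C$ is at most $C\epsilon^{d/2}\|h\|_2\le C\delta$. By (6) and (7), a fixed multiple of $w$ satisfies (U), with $a=\delta\ell^{3/2}$ for $d=4$ and $a=\delta\ell$ for $d\ge5$.

For $d\le3$ we need the sharper estimate

$$\int_{|z|<\epsilon}|h|\le C\epsilon^{-2}\int_{|z|<\epsilon}|z|^2|h|+C\epsilon^{s+d/2}\|h\|_{\dot H^s}.\tag{8}$$

By scaling it suffices to take $\epsilon=1$. Split $h$ at frequency one. The high part has $L^2$ norm at most $\|h\|_{\dot H^s}$. The derivatives of the low part of a fixed integer order $k>s$ are bounded by $C\|h\|_{\dot H^s}$. Thus $h$ is within $C\|h\|_{\dot H^s}$, in $L^1$ of the unit ball, of a polynomial $P$ of degree below $k$. On such polynomials the norms $\int|P|$ and $\int|z|^2|P|$ over the ball are equivalent. This proves (8).

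Apply (8) around each critical point with $\epsilon=\delta^{1/(s+2)}$. A fixed multiple of $w$ then satisfies (U) with $a=\epsilon^{s+d/2}=\delta\epsilon^{d/2-2}$. This proves the first three upper bounds of Theorem 1.

## 4 Upper bounds along stable and unstable manifolds

Assume the Smale condition. When $D\ge4$ we put a logarithmic singularity on the stable or the unstable manifold of each critical point. These manifolds can accumulate on other critical points, so we first bound the volume of their neighborhoods. Related finite-volume theorems are due to Harvey and Lawson [7] and Minervini [8]. We prove the form we need.

Let $\Lambda$ be the compact set of points whose forward trajectory stays in $K'$. Since $u_0$ increases along the flow, each such trajectory converges to some $q\in\mathcal C$. For $k\ge1$ let $R_k$ consist of the points of $\Lambda$ whose limit has $m_q\ge k$. This set is forward invariant. We prove the following.

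**(V)** *The set $R_k$ is compact. Near $p\in\mathcal C$ it is empty if $m_p<k$ and equals $\{x=0\}$ if $m_p=k$. Its $\epsilon$-neighborhood has volume at most $C\epsilon^k$ for $0<\epsilon\le1$.*

Call a subset of a chart *$(\epsilon,S)$-separated* if any two distinct points in it satisfy $|x-x'|\ge\epsilon$ and $|y-y'|\le S|x-x'|$. We show by induction on $m_p$ that, for every $S\ge1$, there is a slab $U=\{|x|<\theta,\ |y|<r_0\}$ at $p$ with the following properties.

1. If $m_p<k$, then $R_k\cap U$ is empty. If $m_p=k$, then $R_k\cap U\subset\{x=0\}$.
2. If $m_p\ge k$ and $\epsilon\le1$, every $(\epsilon,S)$-separated subset of $R_k\cap U$ has at most $C\epsilon^{k-m_p}$ points.

Points with $x=0$ converge to $p$, which settles $m_p=0$. Otherwise put $\Sigma=\{y=0,\ e^{-C_0}r_0\le|x|\le r_0\}$. For $z\in U$ with $x\ne0$, let $j(z)$ be the first integer time at which $|x|\ge e^{-C_0}r_0$. By (4), the trajectory stays in the box until then, and $j(z)\to\infty$ uniformly as $\theta\downarrow0$. Since $\Lambda$ is compact, the points $\phi_{j(z)}z$ with $z\in R_k\cap U$ lie in any prescribed neighborhood of $\Sigma\cap\Lambda$ once $\theta$ is small.

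Each $z_*\in\Sigma\cap\Lambda$ lies on a trajectory from $p$ to some $q\ne p$, and transversality gives $m_q<m_p$. Fix $t_*$ with $\phi_{t_*}z_*\in\{x_q=0,\ |y_q|<r_0\}$, where $(x_q,y_q)$ is the chart at $q$. If $m_q<k$, the induction hypothesis shows that $R_k$ misses a neighborhood of $z_*$. This proves property 1. It also proves property 2 when $m_p=k$, since a separated subset of $\{x=0\}$ has at most one point. From now on let $m_p>k$.

Suppose $m_q\ge k$, and put $F=x_q\circ\phi_{t_*}$. Transversality says that $\partial_xF(z_*)$ is onto. Choose a linear map $\pi:\mathbb R^{m_p}\to\mathbb R^{m_p-m_q}$ such that $(F,\pi x,y)$ are coordinates near $z_*$. On a neighborhood $V$ of $z_*$, for some $C_*\ge1$,

$$|x-x'|\le C_*\big(|F(z)-F(z')|+|\pi(x-x')|+|y-y'|\big).$$

Put $\sigma_*=1/(3C_*)$. Any $(\epsilon,\sigma_*)$-separated subset of $R_k\cap V$ splits into at most $C\epsilon^{m_q-m_p}$ pieces on which $|\pi(x-x')|\le\sigma_*\epsilon$. Within a piece, $|F(z)-F(z')|\ge\sigma_*|x-x'|$. Hence $\phi_{t_*}$ maps the piece to a $(\sigma_*\epsilon,S')$-separated set at $q$, where $S'\ge1$ depends only on $C_*$ and the Lipschitz constant of $\phi_{t_*}$ in the charts. Shrink $V$ so that its image lies in the slab at $q$ associated with $S'$. By induction, each piece has at most $C\epsilon^{k-m_q}$ points.

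A finite cover now gives $\sigma_0\in(0,1)$ and a neighborhood $V_0$ of $\Sigma\cap\Lambda$ such that

$$\#E\le C\epsilon^{k-m_p}\quad\text{for every $(\epsilon,\sigma_0)$-separated }E\subset R_k\cap V_0,\quad\epsilon\le1.\tag{9}$$

Choose $\theta$ so small that $\phi_{j(z)}z\in V_0$ and $Se^{-c_0j(z)}\le\sigma_0$ for all $z\in R_k\cap U$ with $x\ne0$. Let $E\subset R_k\cap U$ be $(\epsilon,S)$-separated, and let $E_j$ be its part with $j(z)=j$. For two trajectories starting in $E_j$, the slope $\sigma=|\zeta|/|\xi|$ of their difference satisfies, by (4) and (5),

$$\dot\sigma\le-2c_0\sigma+\tfrac12c_0e^{-c_0t}+\tfrac12c_0e^{-c_0(j-t)}\sigma^2,\qquad0\le t\le j.$$

The function $Se^{-c_0t}$ is a strict supersolution, because $S\ge1$ and $Se^{-c_0j}<1$. Thus $\sigma(t)\le Se^{-c_0t}$, and (5) gives $\frac d{dt}\log|\xi|\ge c_0/2$. It follows that $\phi_jE_j$ is $(\epsilon e^{c_0j/2},\sigma_0)$-separated.

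By (9), $\#E_j\le C(\epsilon e^{c_0j/2})^{k-m_p}$ whenever $\epsilon e^{c_0j/2}\le1$. These bounds sum to $C\epsilon^{k-m_p}$ since $m_p>k$. The remaining points of $E$ have $|x|\le r_0\epsilon^2<\epsilon/2$, so there is at most one. The induction is complete.

To deduce (V), take $S=1$ and divide the $y$ ball into $C\epsilon^{-n_p}$ cells of diameter at most $\epsilon$. Over one cell, points whose $x$ coordinates are at least $\epsilon$ apart are $(\epsilon,1)$-separated. Taking maximal such sets covers $R_k\cap U$ by $C\epsilon^{k-d}$ balls of radius $C\epsilon$. Every point of $\Lambda$ has a neighborhood that some fixed $\phi_t$ maps into one of the slabs. Compactness gives the same covering bound for all of $R_k$, and hence the volume bound. Property 1 gives the local description and shows that $\Lambda\setminus R_k$ is open in $\Lambda$. This proves (V).

We now construct the potential. For each nonempty $R_k$, the regularized distance theorem [9, Chapter VI, Theorem 2] gives a function $\varrho_k\asymp\operatorname{dist}(\cdot,R_k)$ that is smooth off $R_k$ and satisfies $|\nabla^j\varrho_k|\le C_j\varrho_k^{1-j}$ there. By (V) and a partition of unity, we may take $\varrho_k=|x|$ near every $p$ with $m_p=k$. The function $F_k=\frac12\log(\epsilon^2+\varrho_k^2)$ is $C^{1,1}$ on $\overline\Omega$, and its derivatives of orders zero to two are $O((\epsilon+\varrho_k)^{-2})$. Summing (V) over dyadic distances gives

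$$\|F_k\|_{H^2(\Omega)}^2\le C\begin{cases}\log(1/\epsilon),&k=4,\\1,&k\ge5.\end{cases}\tag{10}$$

Fix $t_0>0$ and an open neighborhood $O$ of $K$ with $\phi_t(O)\subset K'$ for $0\le t\le t_0$. Define

$$W_k=\int_0^{t_0}F_k\circ\phi_t\,dt,\qquad\text{so that}\qquad b\cdot\nabla W_k=F_k\circ\phi_{t_0}-F_k\quad\text{on }K.$$

The bound (10) holds for $W_k$ as well. We record three estimates, all uniform in $\epsilon$.

First, a point of $O$ belongs to $R_k$ exactly when its image under the bi-Lipschitz map $\phi_{t_0}$ does. Hence $\varrho_k\circ\phi_{t_0}\asymp\varrho_k$ on $K$, and $|b\cdot\nabla W_k|\le C$ there. Second, near a point $p$ with $m_p<k$, the function $F_k$ is uniformly Lipschitz, so $b\cdot\nabla W_k=O(|z-p|)$. Third, near a point with $m_p=k$, (4) gives

$$b\cdot\nabla W_k\ge\frac12\log\frac{\epsilon^2+e^{2c_0t_0}|x|^2}{\epsilon^2+|x|^2}\ge c>0\quad\text{when }\varrho_k\ge\epsilon.$$

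Suppose $4\le D<\infty$. Put $W^+=\sum_{k\ge D}B^kW_k$, omitting empty $R_k$, with $B$ large and fixed. Near a point $p$ with $m_p\ge D$, the term $k=m_p$ dominates those with smaller $k$, and those with larger $k$ contribute $O(|z-p|)$. Thus $b\cdot\nabla W^+\ge2$ on a fixed neighborhood of $p$, outside a set of volume $O(\epsilon^4)$. Near the other critical points, $b\cdot\nabla W^+=O(|z-p|)$.

By the definition of $D$, those other points are exactly the ones with $n_p\ge\max(D,d-D+1)$. Apply the same construction to the reversed flow with this threshold, and call the result $W^-$. Take $\chi\in C_c^\infty(\Omega)$ equal to one near $K$. For large fixed $C_2$, the potential $w=\chi(W^+-W^-)+C_2u_0$ satisfies

$$|b\cdot\nabla w|\le C\ \text{ on }K,\qquad b\cdot\nabla w\ge1\ \text{ on }K\setminus Z,\qquad|Z|\le C\epsilon^4,\tag{11}$$

for an exceptional set $Z$. Take $\epsilon=\delta$. Then $\|w\|_\infty\le C\ell$ and $\int_Zh\le C\delta^2$. By (10) and (11), (U) applies with $a=\delta\ell^{1/2}$ for $D=4$ and $a=\delta$ for $D\ge5$. If $\mathcal C$ is empty, take $w=C_2u_0$. The upper bounds of Theorem 1 are now complete.

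For $D\ge5$ these potentials are bounded in $H^2$ as $\epsilon\downarrow0$. By (11), a weak subsequential limit $w$ satisfies $1\le b\cdot\nabla w\le C$ almost everywhere on $K$. By (1), $Lw$ represents $\psi=b\cdot\nabla w$. This proves sufficiency in Theorem 2(a).

## 5 Lower bounds from positive flux tubes

No transversality is needed in this section. A fixed nonnegative bump in $\operatorname{int}K$ gives (L) with $\beta=0$, which covers $D\ge5$.

For $d\le3$ and $p\in\mathcal C$, follow [3] and put $H=\epsilon^{-d}\varphi((z-p)/\epsilon)$, where $\varphi$ is a smooth even probability density supported in the unit ball. Then $\|Hb\|_2\le C\epsilon^{1-d/2}$, and evenness gives $|\int Hb|\le C\epsilon^2$. The mean of $\nabla w$ on the ball of radius $\epsilon$ about $p$ is $O(\epsilon^{-d/2}\|w\|_{H^1})$. Subtracting this mean in (1) and using Poincaré's inequality gives $\|AH\|_2\le C\epsilon^{2-d/2}$. With $\epsilon=\delta^{1/(s+2)}$ and $\gamma$ small, $h=\gamma\epsilon^{s+d/2}H$ lies in $\mathcal H_+$ and has $\|Ah\|_2\le C\gamma\delta$. Its mass gives the first line of Theorem 1.

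The other alternatives are occupation densities. Let $\nu$ be a smooth probability density and $\nu_t$ its pushforward by $\phi_t$. Suppose $\nu_t$ is supported in $K$ for $0\le t\le T$. Then

$$H_T=\int_0^T\nu_t\,dt\ge0,\qquad\int H_T=T,\qquad\int H_T\,b\cdot\nabla w=\int w\,\nu_T-\int w\,\nu_0.\tag{12}$$

If each $C^k$ norm of $\nu$ is at most $e^{C_kT}$, then $\|H_T\|_{H^s}\le e^{CT}$ for large $T$.

Fix $p\in\mathcal C$ with $m=m_p\le4$ and $n=n_p\le4$. We prescribe $y$ at the entrance and $x$ at the exit, as in Shilnikov's boundary value problem [10]. On the set of points that stay in the open box during $[0,T]$, define

$$\Gamma(z)=\big(x(\phi_Tz),\,y(z)\big).$$

This map is a diffeomorphism onto the open box. Indeed, for fixed $y$, the cone property after (5) shows that $x\mapsto x(\phi_Tz)$ is an injective immersion. Its image is open and contains zero. It is closed in the open ball, because (4) keeps the whole trajectory in a compact subset of the open box when $|x(\phi_Tz)|$ stays away from $r_0$.

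Fix smooth probability densities $\varphi_1,\varphi_2$ with compact support in the open $x$ and $y$ balls, and put

$$\nu=\big((\varphi_1\otimes\varphi_2)\circ\Gamma\big)\,|\det\nabla\Gamma|.$$

This is a smooth compactly supported probability density. The determinant has locally constant sign, so the bounds on $\phi_T$ give $\|\nu\|_{C^k}\le e^{C_kT}$. The $y$ marginal of $\nu_0$ is $\varphi_2$, and the $x$ marginal of $\nu_T$ is $\varphi_1$.

Each slice $\nu_0(\cdot,y)$ therefore has bounded $L^1$ norm and $L^2$ norm at most $e^{CT}$. Splitting its Fourier transform at frequency $e^{CT}$ gives

$$\|\nu_0(\cdot,y)\|_{H^{-2}(\mathbb R^m)}^2\le C+C\int_{|\xi|\le e^{CT}}\frac{d\xi}{(1+|\xi|)^4}\le C\begin{cases}1,&m\le3,\\T,&m=4.\end{cases}$$

Pair with $w(\cdot,y)$, after cutting $w$ off in the chart, and integrate in $y$. Treat $\nu_T$ in the same way with the blocks exchanged. By (1) and (12),

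$$\|AH_T\|_2\le C\begin{cases}1,&\max(m,n)\le3,\\ \sqrt T,&\max(m,n)=4.\end{cases}\tag{13}$$

Thus (L) holds with $H=H_T$ and $\beta=1$ when $D\le3$. It holds with $H=H_T/\sqrt T$ and $\beta=1/2$ when $D=4$. These are the third and fourth lines of Theorem 1.

For the second line, let $d=4$ and $D\le3$, so that some $p\in\mathcal C$ is a saddle. We now let the flux vary with the scale, balancing an incoming tube against an outgoing one on every sphere. Put $\tau=\log(1/r)$ and $\Phi=J\,\Theta(\tau/J)$, where $J$ is large and $\Theta\in C_c^\infty(1,2)$ is nonnegative and nonzero. Let $T=3J/c_0$.

Let $\nu^-$ be a rescaled smooth probability bump of radius $e^{-BJ}$ centered at a point $(0,y_0)$ with $|y_0|=r_0/2$. For large fixed $B$, (4) shows that the trajectories from its support stay in the box and satisfy $|x|\le e^{-J}|y|$ during $[0,T]$. Along them $c_0/2\le\dot\tau\le C_0$, and $\tau$ passes through all of $[J,2J]$. Define $\nu^+$ in the same way at a point $(x_0,0)$ for the backward flow. Put

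$$H=\Phi\left(\int_0^T\nu_t^-\,dt+\int_{-T}^0\nu_t^+\,dt\right).$$

Then $H\ge0$, $\|H\|_{H^s}\le e^{CJ}$ and $\int H\ge cJ^2$.

Parametrize the two families of trajectories as $z^\mp(\tau)$, and write $\mathbb E$ for averaging over their starting points. Forward time traverses $[J,2J]$ in opposite directions in the two families. For smooth $w$, integration by parts along each trajectory gives

$$\int H\,b\cdot\nabla w=\int_J^{2J}\Theta'(\tau/J)\,\big[\mathbb E\,w(z^+(\tau))-\mathbb E\,w(z^-(\tau))\big]\,d\tau.$$

The bracket is bounded by the oscillation $\operatorname{osc}_rw$ on the sphere of radius $r=e^{-\tau}$. The embedding $H^2(S^3)\subset L^\infty(S^3)$, Poincaré's inequality on $S^3$ and Hardy's inequality in $\mathbb R^4$ give

$$\int_0^{r_0}(\operatorname{osc}_rw)^2\,\frac{dr}r\le C\int_{r<r_0}\left(|\nabla^2w|^2+\frac{|\nabla w|^2}{r^2}\right)\le C\|w\|_{H^2}^2.$$

By Cauchy–Schwarz and density, $\|AH\|_2\le C\sqrt J$. Apply (L) to $H/\sqrt J$, with parameter $J$ and $\beta=3/2$. This proves Theorem 1.

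For Theorem 2, return to the densities $H_T$ of (13). If $\psi\ge1$, then $\int H_T\psi\ge T$. If $\psi$ is Lipschitz, then $\int H_T\psi=\psi(p)T+O(1)$, since (4) bounds the time integral of $r$ along a transit. A representer would give $|\int H_T\psi|\le C\|AH_T\|_2\le C\sqrt T$. This contradiction proves necessity in (a) and the first claim of (b).

Finally suppose $\max(m,n)\le3$. The density $\nu_0$ is supported in $|x|\le r_0e^{-c_0T}$, and $H^2(\mathbb R^m)\subset C^{1/2}$. Hence

$$\int w\,\nu_0=\int w(0,y)\varphi_2(y)\,dy+O\big(e^{-c_0T/2}\|w\|_{H^2}\big),$$

and likewise for $\nu_T$. The main terms do not depend on $T$, so $\|A(H_{2T}-H_T)\|_2\le Ce^{-c_0T/2}$.

Compare the two alternatives $h_i=\gamma\delta e^{c_0T/2}H_{iT}$, $i=1,2$, with $\gamma$ small and $T=c_1\ell$. For small $c_1>0$ they have $H^s$ norm at most $\delta^{2/3}$, so they lie in $\mathcal H_+$ when $\delta$ is small. Their linearized means differ by $O(\gamma\delta)$. In the nonlinear experiment, (1)–(3) give $\|v_h-Ah\|_2\le C\|h\|_\infty\|h\|_2$, which is $O(\delta^{4/3})$ for both alternatives. Their targets differ by at least $c\,\delta^{1-c_0c_1/2}$. The two-point bound completes the proof of Theorem 2.

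## 6 A positive-source example with a saddle connection

Let $d\ge5$ and $f_0=1$. On $\mathbb R\times\mathbb R^{d-1}$ put

$$P(x,y)=\frac{x^2}2-\frac{x^3}3+\frac12\Big(x-\frac1d\Big)|y|^2,\qquad\Delta P=\frac1d+(d-3)x.$$

Let $E=(x-\frac12)^2+|y|^2$, $E_0=(\frac12+d^{-2})^2$ and $K=\{E\le E_0\}$. The only critical points of $P$ are $(0,0)$ and $(1,0)$. Both lie in $\operatorname{int}K$, with $(m_p,n_p)=(1,d-1)$ and $(d-1,1)$, respectively. Thus $D=d-1$. The segment between them is a nontransverse connection.

Choose a smooth convex nondecreasing function $V$ on $[0,\infty)$ that vanishes exactly on $[0,E_0]$ and has $V'(E)\asymp E$ at infinity. The half-space $\{\Delta P\le0\}$ is at positive distance from $K$, and $\Delta V(E)\ge2dV'(E)$. For large $B$, the function $U=P+BV(E)$ therefore has $\Delta U>0$ everywhere, and it tends to infinity. Take a regular value $c_*>\max_KU$. Let $\Omega$ be the component of $\{U<c_*\}$ containing $K$, and put $u_0=U-c_*$. This gives a smooth domain and a strictly positive source, with $b=\nabla P$ on $K$.

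Write $r=|y|$ in this section. The flow in $K$ reduces to

$$\dot x=x-x^2+r^2/2,\qquad\dot r=(x-1/d)\,r.$$

For small $r_1$, the cylinder $\{-d^{-2}/2\le x\le1+d^{-2}/2,\ r\le r_1\}$ lies in $\operatorname{int}K$. We have $\dot x<0$ on both of its end faces and $\dot x>0$ for $0<x<1$. The trajectory through $(x,r)=(1/d,r_2)$, with $0<r_2<r_1$, therefore stays in the cylinder in each time direction until it crosses $r=r_1$ transversally. The time between the two crossings is continuous in $r_2$. It tends to infinity as $r_2\downarrow0$, since $|\dot r|\le Cr$. Every large duration $T$ thus occurs.

For such a segment, let $\nu$ be a smooth probability density that is invariant under rotations of $y$ and concentrated at scale $e^{-B'T}$ around the sphere of initial points. For large fixed $B'$, the densities $\nu_t$ stay supported in $K$, and both $\nu_0$ and $\nu_T$ are rotation invariant and supported near the lateral face $r=r_1$. Near that face, the rotation average of $w$ is an $H^2$ function of the two variables $(x,r)$, so it is bounded by $C\|w\|_{H^2}$. Formula (12) gives $\|AH_T\|_2\le C$, and (L) holds with $\beta=1$.

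Section 3 supplies the matching upper bound. In both experiments,

$$\omega(\delta)\asymp\delta\log(1/\delta),\qquad\rho_N\asymp\frac{\log N}{\sqrt N}.$$

For $d\ge6$, Theorem 1 gives the parametric rate on a small ball around either saddle alone. The logarithm here is caused by the connection between them.
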